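# Dependence as a Source of Outliers: Minimax Theory for Linear Functionals and Nonparametric Regression under β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation from a stationary sequence whose dependence is known only through an upper bound $(\beta_k)$ on its β-mixing coefficients. For every such bound, and every affine functional on a convex dominated class of marginal laws, we determine the minimax risk up to universal constants. It is attained by an estimator whose influence function balances bias, a weighted variance and gross-error sensitivity.

We then consider $s$-Hölder regression in dimension $d$, with symmetric tight errors and a design density bounded above and below. We find the pointwise minimax rate for every $(\beta_k)$. We show that Stone's rate is attainable in $L^p$, $1\le p<\infty$, if and only if $\sum_k k^{\gamma-1}\beta_k<\infty$, where $\gamma=\max\{1,ps/(2s+d)\}$. For polynomial mixing we obtain the minimax rates for all $1\le p\le\infty$. One robustified estimator, which uses the Hölder class but neither $(\beta_k)$ nor $p$, attains all these regression rates.

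**Keywords** *robustness, influence function, β-mixing, minimax risk, modulus of continuity, M-estimator, nonparametric regression.*

**JEL Classification** C13, C14, C22

## 1 Introduction

Since Huber (see [11]) and Hampel (see [10]), the resistance of an estimator to outliers has been read from its influence function. Tamine (see [20]) carried this tool over to kernel estimators. His smoothed influence function is unbounded for the Nadaraya-Watson estimator and bounded for suitable M, L and R-estimators of the regression. He assumes only that the sample is stationary and β-mixing, and he observes that outliers can be produced by the model itself. This leaves two questions. What accuracy can be guaranteed under such a sampling assumption, and which influence function guarantees it?

Dependence and outliers turn out to be closely linked. A mixing sequence may gather a small part of its marginal law into long and rare bursts. A finite sample then contains either too little or too much of that part. It behaves like a contaminated sample, although every observation has the right law.

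For independent data, Donoho and Liu (see [7]) showed that a Hellinger modulus of continuity gives the minimax risk of a linear functional. Nonasymptotic versions are due to Juditsky and Nemirovski (see [12]) and to Polyanskiy and Wu (see [15]). For regression, the reference is Stone's rate $n^{-s/(2s+d)}$ (see [19]).

For mixing data, most results are sufficient conditions or upper bounds. The independent rate is recovered at a point by adding a bound on joint densities (see Robinson [18]). Viennet (see [22]) recovers it for densities in $L^p$, $p\ge2$, when $\sum_k k^{p-2}\beta_k<\infty$, and adaptive $L^2$ results are given in [1] and [2]. Upper bounds expressed through the mixing coefficients appear in [3], [5] and [23]. In the opposite direction, Doukhan, Massart and Rio (see [8]) use chains with long holding times to show that their condition for the central limit theorem is sharp. Nagaraj et al. (see [14]) give lower bounds for linear regression in terms of a mixing time. To our knowledge, the minimax risk under a general mixing rate has not been characterized.

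We obtain such a characterization for affine functionals on convex dominated classes. For Hölder regression, we obtain the pointwise rate under every mixing bound, the exact condition for Stone's rate in $L^p$, and all the $L^p$ rates under polynomial mixing. Throughout, the worst case is taken over all sequences obeying the mixing bound, with no condition on joint densities.

Section 2 contains the general theorem, and section 3 the least favourable sequences. Section 4 gives a lower bound for the Nadaraya-Watson estimator. Section 5 defines the robustified estimator and establishes its optimality. All proofs are in the appendix.

## 2 Functional estimation under mixing

### 2.1 The equivalent fraction of outliers

We observe $Z_1,\dots,Z_n$ from a strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$ in a standard Borel space $\mathcal Z$. We write
$$P\psi=\int\psi\,dP,\qquad TV(P,P')=\sup_B|P(B)-P'(B)|,\qquad H^2(P,P')=\tfrac12\int(\sqrt{dP}-\sqrt{dP'})^2 .$$
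Recall that $TV\le\sqrt2H$. The coefficient $\beta(k)$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of its two marginals. A *profile* is any sequence $1=\beta_0\ge\beta_1\ge\dots\ge0$.

**(A1)**: $\beta(k)\le\beta_k$ for all $k\ge1$.

We denote by $\mathcal M(P)$ the set of stationary sequences with marginal law $P$ that satisfy (A1).

**Definition 1** *We set*
$$q_n=\min\{q\ge1:\beta_q\le q/n\},\qquad \varepsilon_n=q_n/n,\qquad \tau_n(u)=\#\{0\le k<q_n:\beta_k>u\},\quad 0<u<1,$$
*and we call $\varepsilon_n$ the equivalent fraction of outliers.*

Since $\beta_{q_n-1}>(q_n-1)/n$, we have
$$1\le\tau_n\le q_n\le n,\qquad \tau_n=q_n\ \text{ on }(0,\varepsilon_n/2],\qquad \int_0^v\tau_n=\sum_{k<q_n}\min(\beta_k,v).\tag{1}$$
For independent data, $\varepsilon_n=1/n$. For $\beta_k=(k+1)^{-a}$, we have $\varepsilon_n\asymp n^{-a/(1+a)}$.

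### 2.2 Influence functions and minimax risk

The estimator $c+n^{-1}\sum_i\psi(Z_i)$ has influence function $\psi-P\psi$. The leading term of a kernel plug-in estimator has this form, with $\psi$ its smoothed influence function. Let $\psi_P^\downarrow$ be the nonincreasing function on $(0,1)$ that has the same law as $|\psi|$ under $P$.

**Definition 2** *We set*
$$V_n(\psi,P)=\int_0^1\tau_n(u)\,\psi_P^\downarrow(u)^2\,du,\qquad H_n^2(P,P')=\inf\int_0^1\frac{H^2(\mu_u,\mu'_u)}{\tau_n(u)}\,du .$$
*The infimum is over the probability kernels such that $\int_0^1\mu_u\,du=P$ and $\int_0^1\mu'_u\,du=P'$.*

The quantity $V_n^{1/2}$ is a truncated form of the norm of Doukhan, Massart and Rio (see [9]). The quantity $H_n$ will replace the Hellinger distance.

**Theorem 1** *Let $\mathcal P$ be a nonempty convex class of laws dominated by a σ-finite measure, and let $T:\mathcal P\to\mathbb R$ be affine. Define*
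$$R_n=\inf_{\hat T}\ \sup_{P\in\mathcal P}\ \sup_{\mathcal M(P)}E|\hat T-T(P)|,$$
$$\Lambda_n=\inf_{c,\psi}\ \sup_{P\in\mathcal P}\Big\{|c+P\psi-T(P)|+\sqrt{V_n(\psi,P)/n}+\varepsilon_n\|\psi\|_\infty\Big\},$$
$$\omega_n=\sup\{|T(P)-T(P')|:\ P,P'\in\mathcal P,\ nH_n^2(P,P')\le1\}.$$
*Then, for every profile and every $n\ge1$,*
$$\omega_n/256\ \le\ R_n\ \le\ 3\Lambda_n\ \le\ 54\,\omega_n .$$
*The upper bound is obtained with estimators $c+n^{-1}\sum_i\psi(Z_i)$. The same inequalities hold if (A1) is weakened to $2\alpha(k)\le\beta_k$, where $\alpha(k)$ is Rosenblatt's strong mixing coefficient.*

- No decay or regularity of the profile is needed. For independent data, $H_n=H$ and we recover the theorem of Donoho and Liu.
- The last term of $\Lambda_n$ is, up to a factor 2, the largest effect of replacing $q_n$ observations. Protection against that many outliers therefore costs only a constant factor.
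- For these problems, strong mixing and β-mixing are equally difficult.

Under slow mixing, the analogy with outliers gives the exact order of the risk. Let
$$\omega_{TV}(x)=\sup\{|T(P)-T(P')|:\ P,P'\in\mathcal P,\ TV(P,P')\le x\}.$$
This is the modulus that governs the minimax bias under gross errors (see [6]).

**Corollary 2** *In the setting of theorem 1, suppose that $\sum_{k<q}\beta_k\le Kq\beta_q$ for all $q\ge1$. This holds for $\beta_k=(k+1)^{-a}$ with $0<a<1$. Then $R_n\asymp\omega_{TV}(\varepsilon_n)$, with constants depending only on $K$.*

## 3 Least favourable dependence

All our lower bounds come from one construction, in which a value drawn from $\mu_u$ is repeated during a period of length $\tau_n(u)$. State-dependent holding times already appear in [8]. We use overlapping Poisson periods, as in the infinite-server queue. This gives an exact marginal law and respects an arbitrary profile. We write $|A|$ for Lebesgue measure.

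**Theorem 3** *Let $A\subset(0,1)$ be measurable, let $(\mu_u)_{u\in A}$ be a probability kernel, and let $\mu_*$ be a law on $\mathcal Z$. There is a stationary sequence satisfying (A1), with marginal law*
$$\frac14\int_A\mu_u\,du+\Big(1-\frac{|A|}4\Big)\mu_*,$$
*that has the following properties.*

*(i) If $(\mu_u)$ is replaced by $(\mu_u')$, with $A$ and $\mu_*$ unchanged, the squared Hellinger distance between the two laws of $(Z_1,\dots,Z_n)$ is at most*
$$n\int_A\frac{H^2(\mu_u,\mu'_u)}{\tau_n(u)}\,du .$$

*(ii) Conditionally on an event of probability at least $\exp(-n\int_Adu/\tau_n(u))$, the observations $Z_1,\dots,Z_n$ are independent with law $\mu_*$.*

By (ii) and (1), dependence can remove from the sample, with probability at least $e^{-1/2}$, any part of the marginal law of mass at most $\varepsilon_n/8$.

## 4 Non robustness of the Nadaraya-Watson estimator to dependence

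From now on $Z=(X,Y)$ and $Y=m(X)+\xi$. The following assumptions concern the marginal law only.

**(A2)**: $X$ has a density $f$ on $[0,1]^d$, with $1/2\le f\le2$.

**(A3)**: $m\in\Sigma(s,L)$, with $s,L>0$. That is, the derivatives of $m$ of orders $0$ to $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(A4)**: Given $X$, the error $\xi$ is symmetric, and $P(|\xi|\le1\mid X)\ge1/2$.

Symmetry is the identification condition used in [20]. No moment is required. The *maximal risk* of an estimator is the supremum of its expected loss over all stationary sequences satisfying (A1)-(A4).

Let $x_0$ be the centre of $[0,1]^d$ and let $0<h\le1$. The Nadaraya-Watson estimator with box kernel, $\hat m^{NW}_h(x_0)$, averages the $Y_i$ for which $X_i$ lies in the cube of side $h$ centred at $x_0$. It equals $0$ if there are none.

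**Theorem 4** *Let $G$ be a continuous symmetric distribution function with finite mean and $G(1)\ge3/4$. Put $\eta=\min\{1/4,\varepsilon_n/(8h^d)\}$. There is a sequence satisfying (A1)-(A4), in whose marginal law $X$ is uniform and $\xi\sim G$ is independent of $X$, such that*
$$E|\hat m_h^{NW}(x_0)-m(x_0)|\ \ge\ c\min\Big\{1,\ h^s+\int_0^\eta G^{-1}(1-u)\,du\Big\}.$$
*The constant $c>0$ depends only on $(s,d,L)$.*

The integral is the price of an unbounded smoothed influence function. Corollary 6 compares it with the optimal rate.

## 5 Robustified regression and its optimality

### 5.1 The estimator

Let $\varrho$ be Huber's loss, with derivative $\Psi(y)=\max(-2,\min(2,y))$, and let $h_j=2^{-j}$. On each dyadic cube $Q$ of side $h_j$, define $\hat m_j$ as the polynomial $g$ of degree at most $\lceil s\rceil-1$ that minimizes
$$\sum_{i:\,X_i\in Q}\varrho(g(X_i)-Y_i).$$
In case of ties we take the minimizer of smallest $L^2(Q)$ norm. This is a local polynomial M-estimator (see [21]).

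Bursts can spoil a given bandwidth in unknown parts of the domain, so we also bound the influence of each scale. Start from $\tilde m_{j_0-1}=0$. For $j\ge j_0$, let $\tilde m_j(x)$ be the point closest to $\hat m_j(x)$ in the interval
$$[\tilde m_{j-1}(x)-Dh_j^s,\ \tilde m_{j-1}(x)+Dh_j^s].$$
Our estimator is $\tilde m=\tilde m_J$, where $J$ is the first $j\ge j_0$ such that $nh_j^{2s+d}\le1$. The constants $j_0$ and $D$ depend only on $(s,d,L)$ and are given in A.6.

This step is related to Lepski's comparison of bandwidths (see [13]) and to the projection used by Zhao and Wan against concentrated outliers (see [24]).

### 5.2 Estimation at a point

Define
$$S_n(v)=\varepsilon_n+\Big(\frac1n\sum_{k<q_n}\min(\beta_k,v)\Big)^{1/2},\qquad v>0 .$$
Since $S_n(v)/\sqrt v$ decreases, the equation $h^{s+d}=S_n(h^d)$ has a unique positive solution, which we denote by $h_n^*$.

**Theorem 5** *Let $x_0\in(0,1)^d$. Under (A1)-(A4), for the absolute error at $x_0$, the minimax risk and the maximal risk of $\tilde m$ are both of order $(h_n^*)^s$. This holds for every profile and every $n$, with constants depending only on $(s,d,L,x_0)$.*

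**Corollary 6** *Under the same assumptions:*

*(i) The pointwise minimax risk is $O(n^{-s/(2s+d)})$ if and only if $\beta_k=0$ for some $k$.*

*(ii) The pointwise minimax rates for the usual profiles are:*

| profile | rate |
|---|---|
| $e^{-ck}$, $c>0$ | $(\log n/n)^{s/(2s+d)}$ |
| $(k+1)^{-a}$, $a>1$ | $n^{-s/(2s+d+d/a)}$ |
| $(k+1)^{-1}$ | $(\log n/n)^{s/(2s+2d)}$ |
| $(k+1)^{-a}$, $0<a<1$ | $n^{-as/((1+a)(s+d))}$ |

*(iii) Let $\beta_k=(k+1)^{-a}$, and divide the bound of theorem 4, minimized over $h$, by the minimax rate. The ratio tends to infinity if $a<1$ and $G$ has unbounded support. It grows polynomially if $1-G(y)\asymp y^{-\nu}$ as $y\to\infty$, with $\nu>2$ and $a<\nu/(\nu-2)$.*

- Under slow mixing, no deterministic bandwidth makes $\hat m^{NW}_h$ rate optimal, even with Gaussian errors and no contamination.
- The bound for $\tilde m$ in theorem 5 still holds if $q_n$ observations are replaced arbitrarily.

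### 5.3 Global estimation

Let $R_n(p)$ be the minimax risk under (A1)-(A4) for the loss $\|\hat m-m\|_{L^p([0,1]^d)}$.

**Theorem 7** *Let $1\le p<\infty$ and $\gamma=\max\{1,ps/(2s+d)\}$, and take any profile. If*
$$\sum_{k\ge0}(k+1)^{\gamma-1}\beta_k<\infty,$$
*then the maximal $L^p$ risk of $\tilde m$ is $O(n^{-s/(2s+d)})$. Otherwise $n^{s/(2s+d)}R_n(p)\to\infty$.*

- Summability of the profile, the usual sufficient condition in $L^2$, is therefore necessary. It remains sufficient up to $p=2+d/s$.
- For $p>2$ the condition is strictly weaker than $\sum_kk^{p-2}\beta_k<\infty$.

**Theorem 8** *Let $\beta_k=(k+1)^{-a}$ with $a>0$, and let $1\le p\le\infty$. Put*
$$\kappa=s+d+\frac{s}{\min(a,1)},\qquad p_*=\frac{a\kappa}s .$$
*Let $\bar n=n$ if $a\ne1$, and $\bar n=n/\log n$ if $a=1$. As $n\to\infty$, both $R_n(p)$ and the maximal $L^p$ risk of $\tilde m$ are of order*
$$\begin{cases}\bar n^{-s/\kappa}&\text{if }p<p_*,\text{ or if }p=p_*\text{ and }a=1,\\ \bar n^{-s/\kappa}(\log n)^{1/p}&\text{if }p=p_*\text{ and }a\ne1,\\ \bar n^{-(s+d/p)/(\kappa+d/a)}&\text{if }p>p_*.\end{cases}$$

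- There are four phases. For $a>1$ the least favourable bursts inflate the variance, and for $a<1$ they act as gross errors. For $p<p_*$ they are spread over the domain, and for $p>p_*$ they fall in a single window.
- In $L^2$, the rate is $n^{-s/(2s+d)}$ for $a>1$ and $n^{-as/(as+ad+s)}$ for $s/(s+d)<a<1$. It is $n^{-a(s+d/2)/((1+a)(s+d))}$ for $a<s/(s+d)$.

## 6 Conclusion

When a mixing rate is all that is known about dependence, gross-error sensitivity enters the minimax risk alongside bias and variance. This gives bounded smoothed influence functions an optimality property that does not rest on any contamination model.

Our results concern orders of magnitude and leave the exact constants open. The regression estimator adapts to the profile but uses $(s,L)$. The estimator of theorem 1 uses the profile, and we do not know whether this can be avoided for every functional.

## A Proofs

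We write $\tau=\tau_n$ and $P_n\psi=n^{-1}\sum_i\psi(Z_i)$. The letters $c,C$ denote positive constants that may change from line to line. We will use that
$$\tfrac12(\sqrt{1+x}-\sqrt{1-x})^2=1-\sqrt{1-x^2}\le x^2,\qquad |x|\le1.\tag{2}$$

### A.1 Preliminary

The following bound is of a known type (see [17]).

**Lemma 9** *Suppose that $2\alpha(k)\le\beta_k$ for $k\ge1$, which is implied by (A1). For bounded $\psi$,*
$$E|P_n\psi-P\psi|\le3\sqrt{V_n(\psi,P)/n}+2\varepsilon_n\|\psi\|_\infty .$$

*Proof.* Rio's inequality (see [16]) states that $|\mathrm{Cov}(U,W)|\le2\int_0^{2\alpha}U^\downarrow W^\downarrow$, where $\alpha$ is the strong mixing coefficient between $U$ and $W$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q_n$, the last one possibly shorter. Let $U_l$ be the sum of $\psi(Z_i)-P\psi$ over block $l$, and let $n_l$ be its length. Then
$$EU_l^2\le4n_l\sum_{k<q_n}\int_0^{\beta_k}(\psi_P^\downarrow)^2=4n_lV_n .$$
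Let $W_l$ be the conditional expectation of $U_l$ given the blocks up to $l-2$. Rio's inequality, applied to $\operatorname{sign}W_l$ and each $\psi(Z_i)$ of block $l$, gives $E|W_l|\le2n_l\beta_{q_n}\|\psi\|_\infty$.

The variables $U_l-W_l$ with $l$ of a given parity are orthogonal, and $E(U_l-W_l)^2\le EU_l^2$. Hence $E|\sum_lU_l|\le\sqrt{8nV_n}+2n\varepsilon_n\|\psi\|_\infty$. ∎

### A.2 Proof of theorem 3

Take a Poisson process of marks $(t,u)$ on $\mathbb Z\times A$, with intensity $du/(2\tau(u))$ at each $t$. The mark $(t,u)$ *covers* the times $t,\dots,t+\tau(u)-1$ and carries an independent value with law $\mu_u$. At each time $i$, toss an independent coin with success probability $e^{|A|/2}/2<1$.

If exactly one mark covers $i$ and the coin succeeds, let $Z_i$ be the value of that mark. Otherwise let $Z_i$ be a fresh draw from $\mu_*$. This sequence is stationary.

The labels $u$ of the marks covering $i$ form a Poisson process on $A$ with intensity $du/2$. So $Z_i$ is taken from a mark with label in $du$ with probability
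$$\tfrac12e^{-|A|/2}\,du\cdot\tfrac12e^{|A|/2}=du/4 .$$
This gives the marginal law.

To check (A1), recompute $(Z_i)_{i\ge k}$ after deleting all marks with $t\le0$. The result is independent of $(Z_i)_{i\le0}$. It differs from the true future only if a deleted mark covers $k$, which has probability at most
$$\int_A\frac{(\tau-k)_+}{2\tau}\,du\le\frac{|\{\tau>k\}|}2\le\frac{\beta_k}2 .$$
This substitution changes the joint law of past and future by at most $\beta_k/2$ in total variation, and likewise the product of their marginals. Hence $\beta(k)\le\beta_k$.

The labels of the marks covering some time in $\{1,\dots,n\}$ form a Poisson process with intensity $(n+\tau-1)\,du/(2\tau)\le n\,du/\tau$. The event that there is no such mark gives (ii).

For (i), condition on the marks, the coins and the fresh draws, whose law is the same in both constructions. The sample is then a fixed function of the independent values carried by these marks. Since $H^2$ is subadditive over products, its conditional value is at most the sum of $H^2(\mu_u,\mu_u')$ over these marks. Taking expectations and using the joint convexity of $H^2$ gives (i). ∎

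### A.3 Proof of theorem 1

Lemma 9 gives $R_n\le3\Lambda_n$ under either mixing condition. It is enough to prove the lower bound under (A1).

**Step 1: $R_n\ge\omega_n/256$.** Let $nH_n^2(P,P')\le1$, and choose kernels as in definition 2 with $n\int H^2(\mu_u,\mu_u')/\tau\le2$. Apply theorem 3 with $A=(0,1)$, $\mu_*=P$, and the two kernels $\mu_u$ and $\mu_u+(\mu_u'-\mu_u)/16$.

The marginal laws are $P$ and $P+(P'-P)/64$, both in $\mathcal P$. By convexity of $H^2$, the two sample laws satisfy $H^2\le1/8$, hence $TV\le1/2$. Le Cam's two-point bound gives
$$R_n\ge\frac12\cdot\frac{|T(P)-T(P')|}{64}\cdot\frac12 .$$

**Step 2: a convex set.** Consider the pairs $(\Pi,\varphi)$ such that:

- $\Pi$ is a law on $(0,1)\times\mathcal Z$, with uniform first marginal and second marginal $P\in\mathcal P$;
- $\varphi$ is a function on $(0,1)\times\mathcal Z$, with $|\varphi|\le1$ and $n\int\varphi^2/\tau\,d\Pi\le1$.

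We call such a pair *admissible*, and denote by $\rho$ the second marginal of the signed measure $\varphi\Pi$. Note that $|\rho|\le P$.

By Jensen's inequality, the admissible pairs of measures $(\Pi,\varphi\Pi)$ form a convex set. Identifying measures with their densities, the set $\mathcal A$ of all points $(P+\rho,T(P))$ is therefore convex in $L^1\times\mathbb R$. Put
$$w=\sup\{t-t':\ (g,t),(g',t')\in\mathcal A,\ \|g-g'\|_1<\varepsilon_n\}\ge0 .$$

**Step 3: $w\le6\omega_n$.** Take admissible pairs $(\Pi,\varphi)$ and $(\Pi',\varphi')$ such that $e=P+\rho-P'-\rho'$ satisfies $\|e\|_1<\varepsilon_n$. With $\bar P=(P+P')/2$, we have $|e|\le4\bar P$. Put $v=\|e\|_1/4$ and
$$\Pi''=\mathrm{Unif}(0,v)\otimes\frac{|e|}4+\mathrm{Unif}(v,1)\otimes\Big(\bar P-\frac{|e|}4\Big),\qquad\varphi''(u,z)=1_{u<v}\operatorname{sign}e(z),$$
omitting the first term if $v=0$. By (1) this pair is admissible. Its second marginal is $\bar P$, and $\rho''=e/4$.

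Mix $(\Pi,-\varphi)$, $(\Pi',\varphi')$ and $(\Pi'',\varphi'')$ with weights $1/6,1/6,4/6$. This gives an admissible pair $(\bar\Pi,\bar\varphi)$ with second marginal $\bar P$ and $\bar\rho=(P-P')/6$.

Write $\bar\Pi=du\,\bar\Pi_u(dz)$ and $b(u)=\int\bar\varphi(u,z)\bar\Pi_u(dz)$, so that $\int_0^1b=0$. The probability kernels
$$\mu_u^\pm=\tfrac12(1\pm\bar\varphi(u,\cdot))\bar\Pi_u+\tfrac12(1\mp b(u))\bar P$$
integrate to $P^\pm=\bar P\pm(P-P')/12\in\mathcal P$. By (2), convexity and Jensen's inequality,
$$H^2(\mu_u^+,\mu_u^-)\le\tfrac12\int\bar\varphi^2d\bar\Pi_u+\tfrac12b(u)^2\le\int\bar\varphi^2d\bar\Pi_u .$$
Thus $nH_n^2(P^+,P^-)\le1$, and $|T(P)-T(P')|=6|T(P^+)-T(P^-)|\le6\omega_n$.

**Step 4: $\Lambda_n\le3w$.** We may assume $w<\infty$. The set
$$\mathcal E=\{(g-g'+e,\ t-t'-y):\ (g,t),(g',t')\in\mathcal A,\ \|e\|_1<\varepsilon_n,\ y>0\}$$
is open and convex, and does not contain $(0,w)$. By the Hahn-Banach theorem, there are $\psi\in L^\infty$ and $\lambda\in\mathbb R$ such that $\lambda t-\int\psi g<\lambda w$ for all $(g,t)\in\mathcal E$. The points $(0,-y)$ force $\lambda>0$, so we take $\lambda=1$. We choose a version of $\psi$ bounded everywhere by its essential supremum.

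For any two points of $\mathcal A$ we obtain
$$\Big(t-\int\psi g\Big)-\Big(t'-\int\psi g'\Big)+\varepsilon_n\|\psi\|_\infty\le w .$$
Hence $\varepsilon_n\|\psi\|_\infty\le w$, and there is a constant $c$ such that $|c+P\psi+\rho\psi-T(P)|\le w$ for all admissible pairs. Since $\varphi$ may be replaced by $-\varphi$,
$$|c+P\psi-T(P)|+|\rho\psi|\le w.\tag{3}$$
In particular the bias is at most $w$.

Now fix $P$ with $V=V_n(\psi,P)>0$. Choose $\Pi$ such that $|\psi(z)|=\psi_P^\downarrow(u)$ almost surely, and let
$$\varphi(u,z)=\frac{\tau(u)\psi(z)}{\max\{\sqrt{nV},\,q_n\|\psi\|_\infty\}} .$$
This pair is admissible, and (3) gives $V\le w\max\{\sqrt{nV},q_n\|\psi\|_\infty\}$. In either case $V/n\le w^2$. Each of the three terms in $\Lambda_n$ is thus at most $w$, so $\Lambda_n\le3w\le18\omega_n$. ∎

### A.4 Proof of corollary 2

Suppose that $0<t=TV(P,P')\le\varepsilon_n/2$. For $u<t$, take $\mu_u=(P-P')_+/t$ and $\mu'_u=(P'-P)_+/t$. For $u\ge t$, take both equal to $(P\wedge P')/(1-t)$. By (1), $H_n^2(P,P')\le t/q_n\le1/n$.

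Conversely, $TV(P,P')\le\sqrt2\int H(\mu_u,\mu_u')\,du$ for any kernels as in definition 2. The Cauchy-Schwarz inequality then gives $TV^2\le2H_n^2\sum_{k<q_n}\beta_k\le2K\varepsilon_n^2\,nH_n^2$. Therefore
$$\omega_{TV}(\varepsilon_n/2)\le\omega_n\le\omega_{TV}(\sqrt{2K}\,\varepsilon_n).$$
We conclude with theorem 1 and the inequality $\omega_{TV}(Cx)\le C\omega_{TV}(x)$ for $C\ge1$, which follows from convexity. ∎

### A.5 Proof of theorem 4

Here and below, $g_0$ is a fixed smooth function with $0\le g_0\le1$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$.

Let $Q$ be the window and $m(x)=L/2+c_0h^sg_0((x-x_0)/h)$. For small $c_0$, this function is in $\Sigma(s,L)$. Let $P$ be the corresponding marginal law, and put
$$B=\{X\in Q,\ \xi>G^{-1}(1-\eta)\},\qquad P(B)=\eta h^d\le\varepsilon_n/8 .$$
Apply theorem 3 with $A=(0,4P(B))$, $\mu_u=P(\cdot\mid B)$ and $\mu_*=P(\cdot\mid B^c)$. The marginal law is $P$. On an event of probability at least $e^{-1/2}$, the observations are independent with law $\mu_*$.

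Condition on this event and on the set of indices with $X_i\in Q$. If this set is empty, the error is at least $L/2$. Otherwise the conditional mean of $m(x_0)-\hat m_h^{NW}(x_0)$ equals
$$c_0h^s\Big(1-\int g_0\Big)+\frac1{1-\eta}\int_0^\eta G^{-1}(1-u)\,du .$$
The result follows by Jensen's inequality. ∎

### A.6 Two lemmas on regression

We call a dyadic cube $Q$ of side $h_j$ *bad* if $\sup_Q|\hat m_j-m|>C_*h_j^s$. We denote by $E_j$ the union of the bad cubes of side $h_j$.

**Lemma 10** *There are constants $j_0,D,C_*,N_*$ and $c_*\in(0,1]$, depending only on $(s,d,L)$, such that the following holds under (A2)-(A4), whatever the data.*

*(a) To each dyadic cube $Q$ of side $h_j$, $j\ge j_0$, correspond at most $N_*$ nonrandom functions with $|\psi(x,y)|\le1_Q(x)$. If $Q$ is bad, one of them satisfies $|P_n\psi-P\psi|\ge c_*h_j^{s+d}$.*

*(b) For all $x$,* $\ |\tilde m(x)-m(x)|\le C\max\{h_J^s,\ \max_{j_0\le j\le J}h_j^s1_{E_j}(x)\}$.

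*Proof.* (a) Write $h=h_j$. Let $\chi$ be the vector formed by a basis of the polynomials of degree at most $\lceil s\rceil-1$, orthonormal for the uniform law on $Q$. By scaling and Taylor's formula, there are a constant $C_1$ and a vector $\theta_0$ such that $|\chi|\le C_1$ and $|m-\theta_0^\top\chi|\le C_1h^s$ on $Q$. Put $t=16C_1h^s$, and choose $j_0\ge0$ so that $C_1t\le1$ for $j\ge j_0$.

The normalized gradient of the criterion is
$$\Gamma_n(\theta)=\frac1{nh^d}\sum_i1_Q(X_i)\chi(X_i)\Psi(\theta^\top\chi(X_i)-Y_i).$$
Let $\Gamma(\theta)$ be the same expression with $P_n$ replaced by $P$. By (A4), the function $\lambda_x(y)=E[\Psi(y-\xi)\mid X=x]$ is 1-Lipschitz, vanishes at $0$, and satisfies $y\lambda_x(y)\ge y^2/2$ for $|y|\le1$. For a unit vector $u$ and $\theta=\theta_0+tu$, (A2) then gives
$$\langle\Gamma(\theta),u\rangle\ge t/4-2C_1h^s=t/8,\qquad|\Gamma(\theta)|\le2t+2C_1h^s\le3t .$$

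Suppose that the minimizer is $\hat\theta=\theta_0+Rv$, with $|v|=1$ and $R>2t$. Choose $u$ in a fixed finite net of the unit sphere, with $|u-v|\le1/96$. Since $\hat\theta-\theta=(R-t)u+R(v-u)$,
$$\langle\Gamma(\theta),\hat\theta-\theta\rangle\ge Rt/16-Rt/32=Rt/32 .$$
Convexity of the criterion gives $\langle\Gamma_n(\theta),\hat\theta-\theta\rangle\le0$. As $|\hat\theta-\theta|\le2R$, it follows that $|\Gamma_n(\theta)-\Gamma(\theta)|\ge t/64$.

With $C_*=32C_1^2+C_1$, a bad cube has $R>2t$. The required functions are the coordinates of $1_Q(x)\chi(x)\Psi(\theta^\top\chi(x)-y)/(2C_1)$, as $u$ runs over the net.

(b) Take $D=(1+2^s)C_*+L2^{j_0s}$. By induction, $\tilde m_j(x)=\hat m_j(x)$ as long as $x\notin E_{j_0}\cup\dots\cup E_j$. This settles the case where no cube containing $x$ is bad. Otherwise, let $j$ be the first level with $x\in E_j$. Then $|\tilde m_{j-1}(x)-m(x)|\le Ch_j^s$, and the later increments add up to at most $D\sum_{l\ge j}h_l^s\le Ch_j^s$. ∎

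**Lemma 11** *Let $Q_1,\dots,Q_N\subset[0,1]^d$ be cubes with disjoint interiors, centres $x_i$ and sides $\ell_i$. Let $A_i\subset(0,1)$ be disjoint sets, and let $\varphi_i\ge0$ be functions on them. Suppose that, for some $K\ge1$,*
$$|A_i|\le K\ell_i^d,\qquad\varphi_i\le K,\qquad n\int_{A_i}\frac{\varphi_i^2}\tau\le K,\qquad\int_{A_i}\varphi_i\ge\frac{\ell_i^{s+d}}K .$$
*Then $R_n(p)\ge c(\sum_i\ell_i^{sp+d})^{1/p}$ for $p<\infty$. Moreover, $R_n(\infty)$ and the minimax risk at $x_i$ are at least $c\ell_i^s$. The constant $c$ depends only on $(K,s,d,L)$.*

*Proof.* Let $m_i(x)=\eta\ell_i^sg_0((x-x_i)/\ell_i)$ and $m_\theta=\sum_i\theta_im_i$, for $\theta\in\{\pm1\}^N$. For a small constant $\eta$, the densities
$$p_\theta(x,y)=\tfrac12e^{-|y-m_\theta(x)|}$$
satisfy (A2)-(A4). Write $p_\theta=\bar p+\sum_i\theta_i\Delta_i$, where $\bar p$ is the average of the $p_\theta$. Then $\int\Delta_i=0$, $\int\bar p\,1_{Q_i}=\ell_i^d$, and $|\Delta_i|\le\tanh(m_i)\,\bar p\le\eta\ell_i^s\,\bar p\,1_{Q_i}$.

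For $u\in A_i$, put
$$\nu_i=\frac{\bar p\,1_{Q_i}}{K\ell_i^d}+\Big(1-\frac1K\Big)\bar p,\qquad\mu_u^\theta=\nu_i+\theta_i\frac{4\varphi_i(u)}{\int_{A_i}\varphi_i}\Delta_i .$$
The last term is bounded in absolute value by $4K^2\eta\,\varphi_i(u)\,\nu_i$. So $\mu_u^\theta$ is a probability density when $4K^3\eta\le1$.

Let $A=\bigcup_iA_i$. Since $\frac14\sum_i|A_i|\nu_i\le\bar p/2$, the function
$$\mu_*=\frac{\bar p-\frac14\sum_i|A_i|\nu_i}{1-|A|/4}$$
is a probability density, and it does not depend on $\theta$. Theorem 3 gives a sequence with marginal density $p_\theta$. By (2) and theorem 3(i), changing one sign $\theta_i$ changes the sample law by $H^2\le16K^5\eta^2\le1/8$, for small $\eta$. So, for uniform $\theta$, every estimator of $\theta_i$ errs with probability at least $1/4$. This gives the bounds at $x_i$ and in $L^\infty$.

For $p<\infty$ we follow Assouad's argument. Let $\hat\theta_i$ minimize $\|\hat m-\theta_im_i\|_{L^p(Q_i)}$. If $\hat\theta_i\ne\theta_i$, then $\|\hat m-m_\theta\|_{L^p(Q_i)}\ge\|m_i\|_p\ge2^{-d}\eta\,\ell_i^{s+d/p}$. Let $W\in[0,1]$ be the fraction of wrong signs, weighted by $\ell_i^{sp+d}$. Then $EW^{1/p}\ge EW\ge1/4$, which gives the bound. ∎

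When applying lemma 11, we will use that finitely many dyadic cubes of prescribed sides and total volume at most 1 can be placed disjointly in $[0,1]^d$. It suffices to place the largest first.

### A.7 Proof of theorem 5

**Upper bound.** If $|\psi|\le1_Q$ and $Q$ has side $h$, then $V_n(\psi,P)\le\sum_{k<q_n}\min(\beta_k,2h^d)$. Lemmas 9 and 10(a), with Markov's inequality, give
$$P(x_0\in E_j)\le CS_n(h_j^d)/h_j^{s+d}.$$
The term $k=0$ of $S_n$ shows that $h_J\le n^{-1/(2s+d)}\le h_n^*$. Since $S_n(v)/\sqrt v$ decreases, lemma 10(b) yields
$$E|\tilde m(x_0)-m(x_0)|\le C(h_n^*)^s+C\sum_{h_j>h_n^*}\frac{S_n(h_j^d)}{h_j^d}\le C(h_n^*)^s\Big(1+\sum_{h_j>h_n^*}(h_n^*/h_j)^{d/2}\Big).$$
The last sum is bounded. Replacing $q_n$ observations changes each $P_n\psi$ by at most $2\varepsilon_n\le2S_n(h_j^d)$, so the bound is unaffected.

**Lower bound.** We have $S_n\le2$, so $h=\min(h_n^*,1)$ is of order $h_n^*$. Put $v=h^d$ and $W=\int_0^v\tau$. Then $h^{s+d}\le\min\{v,S_n(v)\}$. On $A_1=(0,v)$, take
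$$\varphi_1=\tau/\sqrt{nW}\quad\text{if }\sqrt{W/n}\ge\varepsilon_n,\qquad\varphi_1=1_{u\le\varepsilon_n/2}\quad\text{otherwise}.$$
In both cases (1) gives $\varphi_1\le1$, $n\int\varphi_1^2/\tau\le1$ and $\int\varphi_1\ge h^{s+d}/4$. Apply lemma 11 to one cube centred at $x_0$, with side a fixed multiple of $h$. ∎

The same cube shows that, for every profile and $1\le p\le\infty$,
$$R_n(p)\ge c\,(h_n^*)^{s+d/p}.\tag{4}$$

### A.8 Proof of corollary 6

(i) If $\beta_K=0$, then $q_n\le K$ and $S_n(v)\le K/n+\sqrt{Kv/n}$, which gives Stone's rate. If all $\beta_k$ are positive, then $q_n\to\infty$. For each $K$ and large $n$, we then have $S_n(v)\ge\sqrt{Kv/n}$ for all $v\le\beta_K$. Hence $n^{1/(2s+d)}h_n^*\to\infty$.

(ii) For large $n$, $\varepsilon_n\le(h_n^*)^d\le1$. For $\varepsilon_n\le v\le1$, the sum $\sum_{k<q_n}\min(\beta_k,v)$ has the following orders in the four cases:
$$v\log(e/v),\qquad v^{1-1/a},\qquad\log(ev/\varepsilon_n),\qquad n\varepsilon_n^2 .$$
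Also $\varepsilon_n\asymp\log n/n$ in the first case and $\varepsilon_n\asymp n^{-a/(1+a)}$ in the others. Solving $h^{s+d}=S_n(h^d)$ gives the table.

(iii) Let $a<1$, so that $\varepsilon_n\asymp(h_n^*)^{s+d}$, and fix $K$. If $h>Kh_n^*$, then $h^s>K^s(h_n^*)^s$. If $h\le Kh_n^*$ and $n$ is large, then $\eta\ge\eta_n=cK^{-d}(h_n^*)^s$. The integral in theorem 4 is then at least $\eta_nG^{-1}(1-\eta_n)$, and $G^{-1}(1-\eta_n)\to\infty$. Letting $K\to\infty$ proves the first claim.

For polynomial tails, the integral is of order $\eta^{1-1/\nu}$. The minimum over $h$ is of order $\varepsilon_n^{s/(s\nu/(\nu-1)+d)}$. Its exponent in $1/n$ is smaller than that of the table when $a<\nu/(\nu-2)$. ∎

### A.9 The volume of the bad cubes

For global losses, we must use the fact that dependence cannot be at its worst in all cubes at once.

We first recall the covariance inequality of Delyon and Viennet (see [22]). For $k\ge1$, let $\sigma_k$ be the law of $(Z_0,Z_k)$ minus $P\otimes P$. Define $b_k$ so that $4b_kP$ is the sum of the two marginals of $|\sigma_k|$, and put $b_0=1$. Then $0\le b_k\le1$ and $Pb_k\le\beta_k$. From $2|\psi(z)\psi(z')|\le\psi(z)^2+\psi(z')^2$ we get
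$$|\mathrm{Cov}(\psi(Z_0),\psi(Z_k))|\le2P(b_k\psi^2).\tag{5}$$

Let $\bar b_k(x)=f(x)E[b_k(Z)\mid X=x]$, so that $0\le\bar b_k\le2$ and $\int\bar b_k\le\beta_k$. Put $B^{(q)}=\sum_{k<q}\bar b_k$. Let $B_j^{(q)}(x)$ be its average over the dyadic cube of side $h_j$ containing $x$. For every set $F$,
$$\int_FB^{(q)}\le\sum_{k<q}\min(2|F|,\beta_k),\quad\text{and the same bound holds for }B_j^{(q)}.\tag{6}$$

**Lemma 12** *Fix an integer $M\ge1$ and put $w_j=nh_j^{2s+d}$. For large $n$ and $j_0\le j\le J$, there are integers $k_j\asymp nh_j^{s+d}$, with $1\le k_j\le n$, such that*
$$E|E_j|\le C\frac{\beta_{k_j}}{h_j^s}+C\int\min\Big(1,\frac{B_j^{(k_j)}}{w_j}\Big)^M .$$

*Proof.* Put $y=c_*nh_j^{s+d}/3$ and $k_j=\lfloor y/(2M)\rfloor$. Note that $y\to\infty$ uniformly in $j\le J$. Cut the sample into blocks of length $k_j$. Berbee's coupling (see [4] and [22]) gives variables $Z_i^*=(X_i^*,Y_i^*)$ with three properties:

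- each starred block has the law of the original block;
- the starred blocks of a given parity are independent;
- $P(Z_i^*\ne Z_i)\le\beta_{k_j}$.

Let $N_Q$ count the indices $i$ such that $Z_i\ne Z_i^*$ and $X_i$ or $X_i^*$ lies in $Q$. Then $\sum_QEN_Q\le2n\beta_{k_j}$. By Markov's inequality, the cubes with $2N_Q\ge y$ have expected total volume at most $C\beta_{k_j}/h_j^s$.

If another cube $Q$ is bad, then for one of the functions $\psi$ of lemma 10(a), the centred sum $S$ over the odd or the even starred blocks satisfies $|S|\ge y$. Its terms are independent and bounded by $2k_j\le y/M$. By (5), its variance is at most $\sigma^2=4nh_j^dB_j^{(k_j)}(x)$, for $x\in Q$.

Bennett's inequality gives $P(|S|\ge y)\le2(e\sigma^2/(by))^{y/b}$ when the terms are bounded by $b$. With $b=y/M$,
$$P(|S|\ge y)\le2(eM\sigma^2/y^2)^M\le C\big(B_j^{(k_j)}(x)/w_j\big)^M .$$
Summing over the functions and the cubes proves the lemma. ∎

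### A.10 Proof of theorem 7

Put $r=s/(2s+d)$ and $\tau_\infty(u)=\#\{k\ge0:\beta_k>u\}$. Then $|\{\tau_\infty>k\}|=\beta_k$, so $\int_0^1\tau_\infty^\gamma\asymp\sum_k(k+1)^{\gamma-1}\beta_k$.

**Sufficiency.** By monotonicity of the $L^p$ norms, we may assume $p\ge1/r$, so that $\gamma=pr$. We show that, for every profile and large $n$,
$$E\|\tilde m-m\|_p^p\le Cn^{-\gamma}I,\qquad I=\sum_{k\le n}(k+1)^{\gamma-1}\beta_k.\tag{7}$$
Note that $I\asymp\int\bar\tau^\gamma$, where $\bar\tau=\min(\tau_\infty,n+1)$. Since $h_j^{sp}=(w_j/n)^\gamma$, lemma 10(b) reduces (7) to
$$\sum_jw_j^\gamma E|E_j|\le CI .$$

Consider the first term of lemma 12. We have $w_j\asymp k_jh_j^s$, and the $k_j$ are comparable to a geometric sequence. Hence
$$\sum_j\frac{w_j^\gamma\beta_{k_j}}{h_j^s}\le C\sum_jk_j^\gamma\beta_{k_j}=C\int_0^1\sum_jk_j^\gamma1_{k_j<\bar\tau(u)}\,du\le CI .$$

For the second term, write $B=B^{(n)}$ and $B_j=B_j^{(n)}\ge B_j^{(k_j)}$. The sequence $(B_j)$ is a dyadic martingale.

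Suppose first that $\gamma>1$. Take $M>\gamma$ and put $B_*=\sup_jB_j$. Summing two geometric series gives
$$\sum_jw_j^\gamma\min(1,B_j/w_j)^M\le CB_*^\gamma .$$
By (6), the nonincreasing rearrangement of $B$ at $u$ is at most $2u^{-1}\int_0^u\bar\tau$. The inequalities of Doob and Hardy then give $\int B_*^\gamma\le C\int B^\gamma\le CI$.

Suppose now that $\gamma=1$, and take $M=2$. Let $g_w(v)=v^2/w$ for $0\le v\le w$, and $g_w(v)=2v-w$ for $v>w$. This function is convex in $v$, lies in $[0,2v]$, and satisfies $\partial_wg_w(v)=-\min(1,v/w)^2$. Using $w_{j+1}\le w_j/2$ and then Jensen's inequality,
$$\frac{w_j}2\int\min(1,B_j/w_j)^2\le\int\big[g_{w_{j+1}}(B_j)-g_{w_j}(B_j)\big]\le\int g_{w_{j+1}}(B_{j+1})-\int g_{w_j}(B_j).$$
The sum over $j$ telescopes and is at most $2\int B\le2I$. This proves (7).

**Necessity of $\sum_k\beta_k<\infty$.** Let $q=\min(q_n,\lfloor n^{r/(1+r)}\rfloor)$ and $W=\sum_{k<q}\beta_k=\int_0^1\min(\tau,q)$, so that $1\le W\le q$. Let $h$ be the largest dyadic side with $h^{2s+d}\le W/n$, and use all $h^{-d}$ cubes of side $h$.

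Cut each level set of $\tau$ into $h^{-d}$ equal parts, and let $A_i$ be the union of the $i$-th parts. Put $\varphi_i=h^s\min(\tau,q)/W$ on $A_i$. Then
$$|A_i|=h^d,\qquad\varphi_i\le q(q/n)^r\le1,\qquad n\int\frac{\varphi_i^2}\tau\le\frac{nh^{2s+d}}W\le1,\qquad\int\varphi_i=h^{s+d}.$$
Lemma 11 gives
$$R_n(p)\ge R_n(1)\ge c\,(W/n)^r.\tag{8}$$
If $\sum_k\beta_k=\infty$, then $q\to\infty$ and $W\to\infty$, as required.

**Necessity in the remaining case.** Suppose that $\sum_k\beta_k<\infty$, $\gamma=pr>1$ and $\int\tau_\infty^\gamma=\infty$. Then $q_n\to\infty$, and the finite numbers $t_l=\tau_\infty(2^{-l})$ satisfy $\sum_{l\ge1}2^{-l}t_l^\gamma=\infty$.

Fix $l_0$ and take $n$ large. For each $1\le l\le l_0$, choose a dyadic side $h\asymp(t_l/n)^{1/(2s+d)}$, and take $2^{-l-1}h^{-d}$ cubes of side $h$. Assign to them disjoint subsets of $(2^{-l-1},2^{-l})$ of measure $h^d$, with $\varphi_i=h^s$. On these sets $\tau\ge t_l$. So lemma 11 applies to all these cubes together, with $K$ independent of $l_0$, and
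$$\liminf_n\,n^\gamma R_n(p)^p\ge c\sum_{l\le l_0}2^{-l}t_l^\gamma .$$
We conclude by letting $l_0\to\infty$. ∎

### A.11 Proof of theorem 8

Put $h_-=\bar n^{-1/\kappa}$, $h_+=\bar n^{-1/(\kappa+d/a)}$ and
$$F(h)=(h_-/h)^{a\kappa}=h^d(h_+/h)^{a\kappa+d}.$$
For $p<\infty$, the following sum over dyadic sides is geometric:
$$\sum_{h_-\le h\le h_+}h^{sp}F(h)\asymp\begin{cases}h_-^{sp}&\text{if }p<p_*,\\h_-^{sp}\log n&\text{if }p=p_*,\\h_+^{sp+d}&\text{if }p>p_*.\end{cases}\tag{9}$$

**Upper bound.** We first show that $E|E_j|\le CF(h_j)$. The first term of lemma 12 is of order $(nh_j^{s+d})^{-a}h_j^{-s}$, which is at most $CF(h_j)$ for every $a$.

If $a\le1$, take $M=1$. The second term is at most $Cw_j^{-1}\sum_{k<k_j}\beta_k\le CF(h_j)$.

If $a>1$, (6) bounds the integral of $B_j^{(k_j)}$ over a set of measure $v$ by $Cv^{1-1/a}$. Hence $|\{B_j^{(k_j)}>y\}|\le Cy^{-a}$. With $M>a$, the second term is at most $Cw_j^{-a}=CF(h_j)$.

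Now $|E_j|/h_j^d$ is an integer, so $\|1_{E_j}\|_p\le h_j^{d/p-d}|E_j|$. Also $h_J\le h_-$. Lemma 10(b) and Jensen's inequality give
$$E\|\tilde m-m\|_p\le Ch_-^s+C\Big(\sum_{h_-\le h_j\le h_+}h_j^{sp}F(h_j)\Big)^{1/p}+C\sum_{h_j>h_+}h_j^{s+d/p}(h_+/h_j)^{a\kappa+d}.$$
For $p=\infty$, the middle term is replaced by $Ch_+^s$. Since $a\kappa>s$, the last sum is at most $Ch_+^{s+d/p}$. With (9), this gives the stated bounds except when $a=1$ and $p=p_*$. That case is (7) with $\gamma=1$.

**Lower bound.** By corollary 6(ii), $h_n^*\asymp h_+$. So (4) settles the case $p>p_*$. For $a=1$ and $p\le p_*$, the result is (8), where $W\asymp\log n$.

Finally, let $a\ne1$ and $p\le p_*$. Consider the dyadic sides $h\in[C_0h_-,h_+]$, with $C_0\ge1$ so large that $\sum_hF(h)\le1$. For each of them, take $N(h)=\lfloor F(h)/h^d\rfloor\ge1$ cubes of side $h$. Put $\zeta=1$ if $a>1$ and $\zeta=h^s$ if $a<1$, and define
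$$k(h)=nh^{2s+d}/\zeta,\qquad u(h)=k(h)^{-a}=\zeta F(h)\le1 .$$
The ratio $u(2h)/u(h)$ is a constant smaller than 1. Cut the interval $(u(2h),u(h))$ into $N(h)$ equal sets $A_i$, so that $|A_i|\asymp\zeta h^d$. Put $\varphi_i=h^s/\zeta\le1$ on $A_i$.

We have $k(h)/n\le\zeta h^d\le k(h)^{-a}$, so $k(h)\le n^{1/(1+a)}\le Cq_n$. On $A_i$ it follows that
$$\tau(u)\ge\tfrac12\min(q_n,u^{-1/a})\ge c\,k(h).$$
Therefore $n\int\varphi_i^2/\tau\le C$ and $\int\varphi_i\asymp h^{s+d}$. Lemma 11, applied to all these cubes together, gives
$$R_n(p)^p\ge c\sum_{C_0h_-\le h\le h_+}h^{sp}F(h),$$
which has the order (9). ∎
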